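# The simultaneous maximum capacity path interdiction game and its approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user selects a path in a directed network while a budget-constrained interdictor lowers arc capacities by continuous amounts. The user receives the smallest remaining capacity on the path. This game is solvable in polynomial time when the user observes the attack. We study the game in which the attack is hidden. Its value can be smaller by a factor linear in the number of arcs, and under the Unique Games Conjecture (UGC) it cannot be approximated within any constant factor. We then determine how much additional budget restores tractability. If the budget limits the *expected* cost of an attack, the value can be approximated within a factor $\alpha>1$ after multiplying the budget by $\alpha\ln\frac{\alpha}{\alpha-1}$. Under the UGC, this multiplier is optimal for every $\alpha\ge e/(e-1)$. If the budget limits *every* attack and is multiplied by $\beta\in(1,e/(e-1)]$, the optimal observed attack has approximation ratio at most $\beta/(\beta-1)$, and under the UGC no polynomial-time algorithm improves this ratio by more than a factor of two.

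*Keywords:* Networks; Maximum capacity path; Network interdiction; Zero-sum games; Hardness of approximation

## 1. Introduction

The capacity of a path is the smallest capacity among its arcs. Paths of maximum capacity are the natural choice whenever a transmission cannot be split, as in bandwidth-constrained routing. If the network is exposed to jamming, route selection becomes a game between a *user*, who wants a wide path, and an *interdictor*, who pays to reduce capacities.

Tayyebi, Mitra, & Sefair (2022) introduced the continuous maximum capacity path interdiction problem (CMCPIP), in which the user observes the attack before choosing a path, and solved it in strongly polynomial time. They also examined whether this observation matters. They restricted the interdictor to attacks that lower an entire cut to a common level, proved that the resulting matrix game has a pure equilibrium, and concluded that the game can equally be played simultaneously (their Theorem 6 and Remark 3). The restriction is harmless when the attack is observed. It is not harmless when the attack is hidden, because the interdictor may then prefer to destroy a random part of a cut.

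In this paper, we study the simultaneous game with all attacks allowed. A mixed attack can be subject to a *hard budget*, which every realization must respect, or to an *average budget*, which limits its expected cost. The first gives the mixed extension of CMCPIP. The second describes a jammer that spreads a fixed energy supply over many transmissions.

An $(\alpha,\beta)$-approximation, defined formally in Section 3, may lose a factor $\alpha$ in the value and a factor $\beta$ in the budget. Our results are as follows.

- **The order of play matters.** On a network with $m$ arcs, hiding the attack can divide the value by $m/4$. Under the UGC, neither version of the game has a polynomial-time constant-factor approximation at the given budget, even with only two distinct capacities.
- **The average-budget game has an exact threshold.** For every $\alpha\ge e/(e-1)\approx1.582$, and under the UGC, a polynomial-time $(\alpha,\beta)$-approximation exists if and only if
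$$\beta\ \ge\ \alpha\ln\frac{\alpha}{\alpha-1}.$$
Without any assumption, the same curve is the exact worst-case gap of a compact linear relaxation. For $\alpha=1$, a budget factor of $e$ is sufficient, and under the UGC a factor of $2$ is necessary.
- **With a hard budget, the solution of CMCPIP has a nearly optimal guarantee.** It is a $(\beta/(\beta-1),\beta)$-approximation for every $\beta>1$. For $\beta\le e/(e-1)$, and under the UGC, no polynomial-time algorithm improves the first factor by more than two.

The optimal algorithm is simple: it draws a random budget and destroys one minimum cut. Most of our work goes into the lower bound, which rests on a network in which a cheap cut for the wide paths does almost no harm to the narrower ones.

Section 2 reviews related work, and Section 3 defines the game. Section 4 develops the linear relaxation, and Section 5 presents the algorithms. Section 6 proves the lower bounds. Section 7 contains our final remarks.

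## 2. Literature review

Smith & Song (2020) survey network interdiction. For maximum capacity paths, the sequential game is polynomially solvable with arc removals (Andersson, 2008), fixed attack costs (Mohammadi & Tayyebi, 2019), and continuous attacks (Tayyebi et al., 2022). With a global budget, all three search over capacity thresholds and compute minimum cuts. Our algorithm uses the same cuts.

Washburn & Wood (1995) solve a simultaneous path game with one inspected arc by network flow techniques. Bertsimas, Nasrabadi, & Orlin (2016) study randomized interdiction of flows. Černý, Iyengar, & Kroer (2025) prove that a budgeted route planning game is NP-hard to solve exactly.

The closest line of work begins with Dahan, Amin, & Jaillet (2022). They first optimize the marginal probability that each arc is attacked. They then construct a random arc set with these marginals that meets each path with a prescribed probability. This is possible without loss in acyclic networks when the prescribed probabilities obey a conservation law for crossing paths, and Matuschke (2023, 2024) extends the approach to more general systems. Bottleneck payoffs violate the conservation law. Our relaxation follows the marginal approach, and our results measure the loss that it must incur.

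Our lower bound also builds on known techniques. Grids with one coordinate per commodity were used for directed multicut by Saks, Samorodnitsky, & Zosin (2004). The encoding in Section 6.2 is the length-control test of Lee (2017), which follows Bansal & Khot (2009) and Svensson (2013). The new ingredient is the network of Section 6.1, together with its trade-off inequality (Lemma 4). To our knowledge, the approximability of the simultaneous bottleneck game has not been studied before.

## 3. Problem definition and formulation

Let $G=(V,A)$ be a directed network with $m$ arcs, an origin $s$, and a destination $t$ reachable from $s$. Arc $a$ has capacity $c_a>0$ and unit interdiction cost $w_a>0$, and the budget is $W>0$. All data are rational. By a *path* we mean a simple $st$-path. For a vector $x$ and an arc set $F$, we write $x(F)=\sum_{a\in F}x_a$.

An *attack* is a vector $d$ with $0\le d\le c$, and its cost is $w\cdot d$. The payoff of path $P$ is
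$$\operatorname{cap}(P,d)=\min_{a\in P}\,(c_a-d_a),$$
and its initial capacity is $\operatorname{cap}(P)=\operatorname{cap}(P,0)$. To *destroy* arc $a$ is to set $d_a=c_a$, which costs $\kappa_a=w_ac_a$.

We compare the optimal value of CMCPIP with the values of the hard-budget and average-budget games:
$$
\begin{aligned}
z^*(W)&=\min\Big\{\max_P \operatorname{cap}(P,d)\ :\ w\cdot d\le W\Big\},\\
v(W)&=\min\Big\{\max_P \mathbb E\operatorname{cap}(P,d)\ :\ d\text{ random},\ w\cdot d\le W\text{ always}\Big\},\\
\bar v(W)&=\min\Big\{\max_P \mathbb E\operatorname{cap}(P,d)\ :\ d\text{ random},\ \mathbb E[w\cdot d]\le W\Big\}.
\end{aligned}
$$
Clearly $\bar v(W)\le v(W)\le z^*(W)$.

The payoff is concave in $d$. By Jensen's inequality, an attack in a polytope can be replaced by a lottery over its vertices with the same mean, and no path gains from the change. Hence the hard-budget game reduces to a finite matrix game, and $v(W)$ is its equilibrium value. Applying the same argument to the box $0\le d\le c$ gives the following property.

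**Property 1.** *Every mixed attack can be replaced by the destruction of a random arc set $F$, with the same expected cost and no larger expected payoff on any path. The expected payoff of $P$ is then $\operatorname{cap}(P)\Pr[P\cap F=\emptyset]$.*

**Example 1.** Take $k\ge3$ disjoint paths with two arcs each, and let $W=k-1$. On each path, the first arc has $(c_a,w_a)=(1,2)$ and the second has $(c_a,w_a)=(2k,1/(2k))$. Lowering one path below $1/2$ costs more than $1-1/(4k)$, so $z^*(W)\ge1/2$. Destroying the second arc of all paths except a uniformly random one costs $W$ and shows that $v(W)\le1/k$. Thus $z^*(W)\ge (m/4)\,v(W)$. There is no pure equilibrium, since one would imply $v(W)=z^*(W)$.

**Definition 1.** Let $\alpha,\beta\ge1$. An *$(\alpha,\beta)$-approximation* of $v$ is an algorithm that returns a number $\lambda$ with
$$v(\beta W)/\alpha\ \le\ \lambda\ \le\ v(W).$$
The definition for $\bar v$ is the same.

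The case $\beta=1$ is ordinary approximation within a factor $\alpha$. Our algorithms also provide strategies that certify both inequalities.

## 4. Problem properties

Let $Z$ be the set of distinct arc capacities, and let $L(W)$ be the optimal value of the linear program
$$
\begin{aligned}
\min\ \ &\lambda &&\text{(1a)}\\
\text{s.t.}\ \ &\textstyle\sum_{a}\kappa_ax_a\le W, &&\text{(1b)}\\
&\pi^z_j\le\pi^z_i+x_a\qquad \forall z\in Z,\ a=(i,j)\in A\text{ with }c_a\ge z, &&\text{(1c)}\\
&z\,(1-\pi^z_t+\pi^z_s)\le\lambda\qquad\forall z\in Z, &&\text{(1d)}\\
&x\ge0,\quad\lambda\ge0. &&\text{(1e)}
\end{aligned}
$$
Variable $x_a$ represents the probability of destroying $a$. Summing (1c) along $P$ with $z=\operatorname{cap}(P)$ shows that an optimal solution satisfies
$$x(P)\ \ge\ 1-\frac{L(W)}{\operatorname{cap}(P)}\qquad\text{for every path }P.\tag{2}$$

**Lemma 1.** *One can compute in polynomial time a mixed strategy for the user that earns at least $L(W)$ against every mixed attack of expected cost at most $W$. In particular, $L(W)\le\bar v(W)$.*

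**Proof.** An optimal dual solution of (1) consists of numbers $\eta,q_z\ge0$ and $st$-flows $f^z$. Flow $f^z$ has value $zq_z$ and uses only arcs of capacity at least $z$. These satisfy
$$\sum_zq_z\le1,\qquad\sum_zf_a^z\le\eta\kappa_a\quad\forall a\in A,\qquad\sum_zzq_z-\eta W=L(W).$$
Decompose each $f^z$ into paths and discard cycles. Select a path that carries $\phi$ units of $f^z$ with probability $\phi/z$, and assign any remaining probability arbitrarily.

For $z\le\operatorname{cap}(P)$ we have $\operatorname{cap}(P,d)\ge z\,(1-\sum_{a\in P}d_a/c_a)$. The expected payoff against $d$ is therefore at least
$$\sum_zzq_z-\sum_a\frac{d_a}{c_a}\sum_zf_a^z\ \ge\ \sum_zzq_z-\eta\,(w\cdot d).$$
Taking the expectation over $d$ completes the proof. □

We use the following standard form of the max-flow min-cut theorem. If $x\ge0$ gives length at least $\theta>0$ to every path of a subnetwork, then some arc set $C$ with $\kappa(C)\le\sum_a\kappa_ax_a/\theta$ meets all of these paths.

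**Lemma 2.** *For every $\theta\in(0,1)$, some arc set $C$ with $\kappa(C)\le W/\theta$ meets every path of capacity greater than $L(W)/(1-\theta)$.*

**Proof.** These are exactly the paths of the subnetwork of arcs with $c_a>L(W)/(1-\theta)$. By (2), each has $x(P)\ge\theta$. □

**Remark 1.** The order of play is irrelevant when all capacities equal a common value $c$. Write $L=L(W)$. If $L<c$, then (2) gives a cut with $\kappa(C)\le W/(1-L/c)$, and lowering its arcs to $L$ costs at most $W$. Hence $z^*(W)\le L$, which is also trivially true if $L\ge c$. All four values therefore coincide.

## 5. Polynomial-time solution algorithms

We begin with the hard budget.

**Theorem 1.** *For every $\beta>1$,*
$$v(\beta W)\le z^*(\beta W)\le\frac{\beta}{\beta-1}\,L(W)\le\frac{\beta}{\beta-1}\,v(W).$$
*Thus, solving CMCPIP with budget $\beta W$ and returning $(1-1/\beta)z^*(\beta W)$ is a $(\beta/(\beta-1),\beta)$-approximation of $v$.*

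**Proof.** Destroy the set given by Lemma 2 with $\theta=1/\beta$, and apply Lemma 1. □

With an average budget, the interdictor can do better by randomizing $\theta$. Algorithm 1 does so without solving (1).

> **Algorithm 1.** Random-budget attack.
>
> **Input:** Network $G$, vectors $c$ and $w$, budget $W$, and $\alpha>1$.
> **Output:** A random set of arcs to destroy.
>
> 1. Sort $Z\cup\{0\}$ as $0=z_0<z_1<\dots<z_r$.
> 2. For each $l$, find a minimum $st$-cut $C_l$, with weights $\kappa$, in the subnetwork of arcs with $c_a>z_l$. The cut is empty if this subnetwork has no path.
> 3. Draw $\theta$ uniformly from $(1-1/\alpha,\,1)$.
> 4. Return $C_l$ for the smallest $l$ with $\kappa(C_l)\le W/\theta$.

The output distribution has at most $m+1$ outcomes, and their probabilities can be listed explicitly.

**Theorem 2.** *The attack of Algorithm 1 has expected cost at most $W\alpha\ln\frac{\alpha}{\alpha-1}$, and it holds every path to an expected payoff of at most $\alpha L(W)$. Hence, returning $L(W)$ is an $(\alpha,\ \alpha\ln\frac{\alpha}{\alpha-1})$-approximation of $\bar v$.*

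**Proof.** The expected cost is at most
$$\alpha\int_{1-1/\alpha}^1\frac W\theta\,d\theta=W\alpha\ln\frac\alpha{\alpha-1}.$$
Let $l'$ be the largest index with $z_{l'}\le L(W)/(1-\theta)$. Lemma 2 gives $\kappa(C_{l'})\le W/\theta$, so Line 4 selects some $l\le l'$. A path $P$ therefore survives only if $\theta\ge1-L(W)/\operatorname{cap}(P)$. This event has probability at most $\alpha L(W)/\operatorname{cap}(P)$. The last claim follows from Lemma 1. □

This budget factor diverges as $\alpha\to1$. Adding independent attacks removes the divergence.

**Theorem 3.** *We have $\bar v(eW)\le L(W)$. Hence, returning $L(W)$ is a $(1,e)$-approximation of $\bar v$.*

**Proof.** Run Algorithm 1 with $\theta$ drawn from the density $\theta e^\theta$ on $(0,1)$. In addition, destroy each arc $a$ independently with probability $\min\{1,x_a\}$, where $x$ is optimal in (1). The expected cost is at most $W\int_0^1e^\theta d\theta+W=eW$.

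Consider a path with $\operatorname{cap}(P)>L(W)$, and put $\rho=1-L(W)/\operatorname{cap}(P)$. It survives the cut with probability at most $\Pr[\theta\ge\rho]=(1-\rho)e^\rho$. By (2), it survives the independent attacks with probability at most $e^{-\rho}$. Its expected payoff is at most $(1-\rho)\operatorname{cap}(P)=L(W)$. □

## 6. A reduction from unique games

We now show that Algorithm 1 cannot be improved when $\alpha\ge e/(e-1)$. Define the continuous and strictly decreasing function
$$\psi(\alpha)=\begin{cases}e-(e-2)\alpha,&1\le\alpha\le e/(e-1),\\[2pt]\alpha\ln\dfrac{\alpha}{\alpha-1},&\alpha\ge e/(e-1).\end{cases}$$
Direct integration gives
$$\psi(\alpha)=1+\int_{\max\{1-1/\alpha,\ 1/e\}}^1\frac{1-\alpha(1-\theta)}{\theta^2}\,d\theta.$$

Throughout this section, fix $\alpha\ge1$ and $1\le\beta<\psi(\alpha)$. By approximating the integral with a sum, we can choose rational numbers $1=\theta_0>\theta_1>\dots>\theta_k>1/e$ and $\varepsilon\in(0,1)$ such that, with $\mu_j=1/\theta_j-1/\theta_{j-1}$,
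$$1+\sum_{j=1}^k\mu_j\big(1-\alpha(1-\theta_j+\varepsilon)\big)\ >\ (1+\varepsilon)^2\beta+10\varepsilon.\tag{3}$$
These numbers also satisfy
$$1+\sum_{j=1}^k\mu_j=\frac1{\theta_k}<3,\qquad\sum_{j=1}^k\mu_j\theta_j=\sum_{j=1}^k\Big(1-\frac{\theta_j}{\theta_{j-1}}\Big)\le\ln\frac1{\theta_k}<1.\tag{4}$$
The budget is $W=1+\varepsilon$.

**Definition 2.** A *cell network* has two kinds of arcs.

- A *cell* is an arc with its own two end nodes and capacity $\gamma_0$.
- A *link* goes from $s$ to the tail of a cell, from the head of a cell to the tail of another, or from the head of a cell to $t$. It has a *class* $j\in\{0,\dots,k\}$, capacity $\gamma_j$, and destruction cost $\lceil2\beta/\varepsilon\rceil$.

The class of a path is the largest class of its links. A nonempty family $\mathcal T$ of class-0 paths is designated as the *test paths*. The capacities are
$$\gamma_0=\lceil\alpha|\mathcal T|/\varepsilon\rceil,\qquad\gamma_j=\frac1{1-\theta_j+\varepsilon}\quad(j\ge1).$$
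Destruction costs of cells are specified separately, and $w_a=\kappa_a/c_a$.

Since $\gamma_0>\gamma_1>\dots>\gamma_k$, a path of class $j$ has capacity $\gamma_j$. The next lemma reduces the analysis of mixed attacks to an inequality about deterministic sets.

**Lemma 3.** *Suppose that a cell network has random paths $Q_1,\dots,Q_k$, where $Q_j$ has class at most $j$, such that every set $F$ of cells meeting all test paths satisfies*
$$1+\sum_{j=1}^k\mu_j\Pr[Q_j\cap F\ne\emptyset]\ \le\ (1+\varepsilon)\kappa(F)+4\varepsilon.\tag{5}$$
*Then every mixed attack of expected cost at most $\beta W$ leaves an expected payoff greater than $\alpha$ on a test path or on a path in the support of some $Q_j$. In particular, $\bar v(\beta W)>\alpha$.*

**Proof.** Suppose otherwise. By Property 1, we may assume that the attack destroys a random set $F$, which we take independent of the $Q_j$.

By Markov's inequality, $F$ contains a link with probability at most $\varepsilon$. Each test path survives with probability at most $\alpha/\gamma_0$, so some test path survives with probability at most $\varepsilon$. Outside these two events, (5) holds. Within them, the left side of (5) is less than $3$ by (4). Taking expectations gives
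$$1+\sum_j\mu_j\Pr[Q_j\cap F\ne\emptyset]\le(1+\varepsilon)^2\beta+10\varepsilon.$$
On the other hand, $Q_j$ has capacity at least $\gamma_j$, so $\Pr[Q_j\cap F\ne\emptyset]\ge1-\alpha/\gamma_j$. This contradicts (3). □

### 6.1. The base network

Choose a common denominator $b\ge12/\varepsilon$ of the $\theta_j$, and let $g=b(\theta_0,\dots,\theta_k)\in\mathbb Z^{k+1}$. Let $J>2b$ be a large integer, to be fixed in Lemma 4, and let $H\ge(2b+J)/\varepsilon$ be an integer.

The *lane index* of a point $p=(p_0,\dots,p_k)\in\mathbb Z^{k+1}$ is
$$\big(p_1-\lfloor\theta_1p_0\rfloor,\ \dots,\ p_k-\lfloor\theta_kp_0\rfloor\big).$$
A *lane* consists of all points with the same index. It has one point for each value of $p_0$, and these points increase coordinatewise with $p_0$. Adding $g$ moves a point $b$ steps along its lane. Adding any integer vector between $0$ and $g$ changes each coordinate of the lane index by at most $b$.

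Let $B$ be the union of the lanes with index in $\{0,\dots,J-1\}^k$. The *base network* is the following cell network.

- There is a cell for each $p\in B$ with $1\le p_0\le H$. Its destruction cost is $J^{-k}$.
- For distinct cells $p$ and $p'$, there is a link from $p$ to $p'$ if, for some $j\in\{0,\dots,k\}$,
$$p'_i\le p_i+1\qquad\text{for all }i\ge j.$$
Its class is the smallest such $j$.
- There is a link from $s$ to each cell with $p_0\le b$. It has class 0 if $p_0=1$, and class 1 otherwise.
- There is a link to $t$ from each cell with $p_0>H-b$. It has class 0 if $p_0=H$, and class 1 otherwise.

All class-0 paths are test paths.

**Property 2.** *An $st$-walk of class 0 traverses at least $H$ cells. An $st$-walk of class $j\ge1$ traverses at least $(\theta_j-\varepsilon)H$ cells.*

Indeed, coordinate $j$ increases by at most one between consecutive cells of a class-$j$ walk. For $j=0$, it goes from $1$ to $H$. For $j\ge1$, it starts below $b+J$ and ends above $\theta_jH-b-1$, and $2b+J\le\varepsilon H$.

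The next lemma is the core of the lower bound. Blocking the widest paths costs one unit. Each further unit of probability of meeting $Q_j$ must then be bought at a price of about $\mu_j$.

**Lemma 4.** *If $J$ is sufficiently large, there are random paths $Q_1,\dots,Q_k$ in the base network, with $Q_j$ of class at most $j$, that have the following property. Let $\varphi$ assign a value in $[0,1]$ to each cell, and suppose that every class-0 path contains a cell with $\varphi(p)\ge1/(1+\varepsilon)$. Then*
$$1+\sum_{j=1}^k\mu_j\,\mathbb E\min\Big\{1,\sum_{p\in Q_j}\varphi(p)\Big\}\ \le\ (1+\varepsilon)J^{-k}\sum_p\varphi(p)+\varepsilon.\tag{6}$$

**Proof.** Constants in the $O(\cdot)$ notation depend only on $k$ and $b$.

*Step 1: the random paths.* Fix $j\ge1$. For $l\in\mathbb Z$, define $q(l)\in\mathbb Z^{k+1}$ by
$$q_i(l)=\begin{cases}g_i\lfloor l/g_j\rfloor,&i<j,\\ \lfloor g_il/g_j\rfloor,&i\ge j.\end{cases}$$
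Then $q(l+g_j)=q(l)+g$, and $0\le q(l)\le g$ for $0\le l<g_j$. At each step, coordinate $j$ increases by one and later coordinates increase by zero or one. Earlier coordinates change only when $l$ reaches a multiple of $g_j$.

Let $S$ be the set of points with $0\le p_0<b$ and lane index in $\{b,\dots,J-b-1\}^k$. Thus $|S|=b(J-2b)^k$. Choose $o\in S$ uniformly. All points $o+q(l)$ lie in $B$, and their coordinate 0 increases in jumps of $b$. Those with coordinate 0 in $[1,H]$ form a path of class at most $j$, which we take as $Q_j$.

The translates of $S$ by multiples of $g$ are disjoint. Hence, for every $U\subseteq\mathbb Z^{k+1}$ and every residue $r$ modulo $g_j$,
$$\mathbb E\,\big|\{l\equiv r:\ o+q(l)\in U\}\big|\le\frac{|U\cap B|}{|S|}.\tag{7}$$
Summing over the $g_j$ residues gives, for every cell $p$ and large $J$,
$$\Pr[p\in Q_j]\le\frac{\theta_j}{(J-2b)^k}\le(1+\varepsilon)\theta_jJ^{-k}.\tag{8}$$

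*Step 2: a separating surface.* Call a cell *heavy* if $\varphi(p)\ge1/(1+\varepsilon)$. Call a cell *accessible* if it is not heavy and can be reached from $s$ using only class-0 links and cells that are not heavy. By hypothesis, no accessible cell has $p_0=H$. Define
$$I=\{p\in\mathbb Z^{k+1}:\ p_0\le0,\ \text{ or }\ p\le p'\text{ for some accessible }p'\}.$$
This set is closed downward, and all its points have $p_0<H$. With $\mathbf 1=(1,\dots,1)$, put
$$\Sigma=\big((I+\mathbf 1)\setminus I\big)\cap B.$$
Every $p\in\Sigma$ is a cell that receives a class-0 link from $s$ or from an accessible cell. Since $p\notin I$, it is not accessible. Hence every cell of $\Sigma$ is heavy.

*Step 3: the size of the surface.* For an integer vector $0\le u\le g$, let
$$\Phi(u)=J^{-k}\,\big|\big((I+u)\setminus I\big)\cap B\big|.$$
Each lane meets $I$ in a nonempty proper initial segment, so it meets $(I+g)\setminus I$ in exactly $b$ points. Thus $\Phi(g)=b$, and each lane meets $(I+u)\setminus I$ in at most $b$ points.

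Let $u,u'\ge0$ be integer vectors with $u+u'\le g$. The set $(I+u+u')\setminus I$ is the disjoint union of $(I+u)\setminus I$ and $((I+u')\setminus I)+u$. The sets $B$ and $B-u$ differ only within $O(J^{k-1})$ lanes. It follows that
$$\Phi(u+u')=\Phi(u)+\Phi(u')+O(1/J).$$
Let $\phi_i\in[0,b]$ be the value of $\Phi$ at the $i$-th unit vector. Repeated use of this identity gives $\Phi(u)=\sum_iu_i\phi_i+O(1/J)$. Taking $u=g$ and $u=\mathbf 1$ yields
$$\sum_{i=0}^k\theta_i\phi_i=1+O(1/J),\qquad J^{-k}|\Sigma|=\sum_{i=0}^k\phi_i+O(1/J)\le3+O(1/J).\tag{9}$$

*Step 4: the probability of meeting the surface.* Suppose that $Q_j$ meets $\Sigma$, and let $o+q(l)$ be its first point there. Let $r\in\{0,\dots,g_j-1\}$ be the residue of $l$. By (7) and (9), the case $r=0$ has probability at most $3/b+O(1/J)$.

If $r\ge1$, put $u^r=q(r)-q(r-1)\ge0$. The preceding point $o+q(l-1)$ lies in $B$. It also lies in $I+\mathbf 1$, because that set is closed downward. It does not lie in $\Sigma$, so it lies in $I$. Hence $o+q(l)\in(I+u^r)\setminus I$, and by (7) this case has probability at most $J^k\Phi(u^r)/|S|$.

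Since $\sum_{r=1}^{g_j-1}u^r\le(0,\dots,0,g_j,\dots,g_k)$, we obtain
$$\Pr[Q_j\cap\Sigma\ne\emptyset]\le\frac3b+\sum_{i\ge j}\theta_i\phi_i+O(1/J).$$
Multiply by $\mu_j$ and sum over $j$. Using $\sum_{j=1}^i\mu_j=1/\theta_i-1$, together with (4) and (9), we get
$$\sum_j\mu_j\Pr[Q_j\cap\Sigma\ne\emptyset]\le\frac6b+\sum_i(1-\theta_i)\phi_i+O(1/J)\le J^{-k}|\Sigma|-1+\varepsilon\tag{10}$$
for large $J$. The required size of $J$ does not depend on $H$ or $\varphi$.

*Step 5: the remaining cells.* The minimum in (6) is at most the indicator of $Q_j\cap\Sigma\ne\emptyset$ plus $\sum_{p\in Q_j\setminus\Sigma}\varphi(p)$. By (8), (10), and the second part of (4), the left side of (6) is at most
$$J^{-k}|\Sigma|+\varepsilon+(1+\varepsilon)J^{-k}\sum_{p\notin\Sigma}\varphi(p).$$
The cells of $\Sigma$ are heavy, so $|\Sigma|\le(1+\varepsilon)\sum_{p\in\Sigma}\varphi(p)$. This proves (6). □

The first consequence needs no complexity assumption.

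**Theorem 4.** *For every $\alpha\ge1$ and $1\le\beta<\psi(\alpha)$, some instance satisfies $\bar v(\beta W)>\alpha L(W)$. Thus, for $\alpha\ge e/(e-1)$, the budget factor in Theorem 2 is exact for relaxation (1).*

**Proof.** In the base network, set $x_a=1/H$ on the $HJ^k$ cells and $x_a=0$ on the links. This costs $1\le W$. By Property 2, every path satisfies $\operatorname{cap}(P)(1-x(P))\le1$. Let $\pi^z$ be the $x$-distance from $s$ over arcs of capacity at least $z$, truncated at $1$. This gives a feasible solution of (1) with $\lambda=1$.

Applying Lemma 4 to the indicator of $F$ gives (5). Lemma 3 then gives $\bar v(\beta W)>\alpha$. □

### 6.2. The lifted network

We next replace each cell by many copies. In the resulting network, the interdictor can attain the value of the fractional solution above if a given unique game is nearly satisfiable. If the game is far from satisfiable, the bound of Lemma 4 persists.

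A *unique game* consists of a bipartite multigraph $(X,Y,E)$ and a permutation $\sigma_h$ of $\{1,\dots,R\}$ for each edge $h$. All vertices of $X$ have the same degree. A labeling $\ell:X\cup Y\to\{1,\dots,R\}$ satisfies the edge $h=(u,y)$ if $\sigma_h(\ell(u))=\ell(y)$. We use the conjecture of Khot (2002) in the following equivalent form, due to Khot & Regev (2008).

**Unique Games Conjecture.** *For every $\xi>0$ there is an $R$ for which it is NP-hard to distinguish the following cases.*

- *Yes: there are a labeling and a set $X'\subseteq X$ with $|X'|\ge(1-\xi)|X|$ such that all edges incident to $X'$ are satisfied.*
- *No: every labeling satisfies at most a $\xi$ fraction of the edges.*

Statements that exclude polynomial-time algorithms under the UGC also assume, as usual, that $\mathrm P\ne\mathrm{NP}$.

We need one analytic result. Let $\Omega$ be a finite set with the uniform measure, and let $f:\Omega^R\to[0,1]$ have the orthogonal (Efron–Stein) decomposition $f=\sum_{K\subseteq\{1,\dots,R\}}f_K$. The degree-$D$ influence of coordinate $i$ is
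$$\operatorname{Inf}_i(f)=\sum_{K\ni i,\ |K|\le D}\|f_K\|_2^2.$$
It is convex in $f$ and at most $1$, and $\sum_i\operatorname{Inf}_i(f)\le D$.

**Lemma 5** (Dinur, Mossel, & Regev, 2009). *Let $M$ be a symmetric, irreducible, aperiodic transition matrix on $\Omega$, and let $\delta>0$. There exist $\tau>0$ and $D$, independent of $R$, with the following property. Suppose that $f,f':\Omega^R\to[0,1]$ have means at least $\delta$, and that $f(\omega)f'(\omega')=0$ whenever $\prod_iM(\omega_i,\omega'_i)>0$. Then $\operatorname{Inf}_i(f)\ge\tau$ for some $i$.*

Let $N\ge2H/\varepsilon$ be a multiple of $H$, and let $\Omega=\mathbb Z_N\cup\{*\}$, with $*+1=*$. Addition acts coordinatewise on $\Omega^R$. Write $\omega\to\omega'$ if every coordinate satisfies $\omega_i=*$, $\omega'_i=*$, or $\omega'_i=\omega_i+1$.

Let $M$ have entries $1/(N+1)$ throughout the row and column of $*$, entries $N/(N+1)$ on the rest of the diagonal, and zeros elsewhere. Define $\delta$ by $1-2\delta=1/(1+\varepsilon)$, and take $\tau$ and $D$ from Lemma 5. Let $N_0$ be the number of pairs consisting of a class-0 base path and a cell on it. Choose
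$$0<\xi<\min\Big\{\frac{\varepsilon}{2H},\ \frac{\varepsilon\tau^2}{4DN_0}\Big\},\tag{11}$$
and consider a unique game for this $\xi$. For an edge $h$, write $\omega^h=(\omega_{\sigma_h(1)},\dots,\omega_{\sigma_h(R)})$.

The *lifted network* is the following cell network.

- Each base cell $p$ has a copy $(p,u,\omega)$ for every $u\in X$ and $\omega\in\Omega^R$. The destruction cost $J^{-k}$ is divided equally among these copies.
- A base link from $s$ or to $t$ gives a link of the same class for every copy of its cell.
- A base link from $p$ to $p'$ gives a link of the same class from $(p,u,\omega^h)$ to $(p',u',(\omega')^{h'})$ whenever $\omega\to\omega'$ and the edges $h=(u,y)$ and $h'=(u',y)$ have the same endpoint $y$.

A *lift* of a base path is a path through copies of its cells, in the same order. The test paths are the lifts of class-0 base paths.

The base network and $R$ have constant size. Therefore the lifted network, the number of lifts of base paths, and all numerators and denominators in the data are polynomially bounded.

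**Lemma 6.** *In the Yes case, $v(W)\le1$.*

**Proof.** Call a cell $(p,u,\omega)$ *exceptional* if $u\notin X'$ or $\omega_{\ell(u)}=*$. Give every other cell the color $\omega_{\ell(u)}\bmod H$. Choose one of the $H$ colors uniformly, and destroy all cells of that color together with all exceptional cells. Every realization costs at most
$$H\Big(\frac1H+\xi+\frac1{N+1}\Big)\le1+\varepsilon=W.$$

A path with an exceptional cell never survives. If $h=(u,y)$ and $u\in X'$, then $(\omega^h)_{\ell(u)}=\omega_{\ell(y)}$. Hence, on any other path, the color increases by one modulo $H$ from each cell to the next.

Such a path projects to a base walk of the same class. By Property 2, a class-0 path contains every color and never survives. A path of class $j\ge1$ survives with probability at most $1-\theta_j+\varepsilon=1/\gamma_j$. Every expected payoff is thus at most $1$. □

**Lemma 7.** *In the No case, the lifted network satisfies the hypothesis of Lemma 3, with random paths that are lifts of base paths.*

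**Proof.** Draw a uniform edge $h=(u,y)$ and a uniform $\omega\in\Omega^R$. Independently draw the base path $Q_j=(p^1,p^2,\dots)$ of Lemma 4. Let $\tilde Q_j$ be the lift whose $i$-th cell is $(p^i,u,(\omega+i)^h)$.

Fix a set $F$ of cells that meets every test path, and define
$$\varphi_y(p)=\Pr\big[(p,u,\omega^h)\in F\ \big|\ y\big].$$
Because $u$ is uniform on $X$, we have $\kappa(F)=\mathbb E_y\,J^{-k}\sum_p\varphi_y(p)$. Because each $\omega+i$ is uniform, a union bound gives
$$\Pr[\tilde Q_j\cap F\ne\emptyset\mid y,Q_j]\le\min\Big\{1,\sum_{p\in Q_j}\varphi_y(p)\Big\}.$$
Call $y$ *bad* if $\varphi_y$ fails the hypothesis of Lemma 4. We show below that $y$ is bad with probability at most $\varepsilon$. The left side of (6) is always less than $3$, so averaging over $y$ then gives (5).

Let $T=(p^1,\dots,p^r)$ be a class-0 base path. Call a copy of $p^i$ *reached* if some lift of the initial segment $(s,p^1,\dots,p^i)$ ends with that copy and avoids $F$. Let $f^{T,i}_u:\Omega^R\to\{0,1\}$ indicate the reached copies $(p^i,u,\cdot)$, and put
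$$f^{T,i}_y(\omega)=\mathbb E\big[f^{T,i}_u(\omega^h)\ \big|\ y\big],$$
where the expectation is over the edge $h=(u,y)$.

If $y$ is bad, some $T$ has $\varphi_y(p^i)<1-2\delta$ for all $i$. The mean of $f_y^{T,1}$ then exceeds $2\delta$. The mean of $f_y^{T,r}$ is zero, since $F$ meets every lift of $T$. Choose $i$ such that $f_y^{T,i}$ has mean at least $\delta$ and $f_y^{T,i+1}$ has mean less than $\delta$.

Let $f'(\omega')$ be the probability, over a random edge $h'=(u',y)$ at $y$, that $(p^{i+1},u',(\omega'+1)^{h'})$ is neither reached nor in $F$. The mean of $f'$ exceeds $\delta$. No link joins a reached copy of $p^i$ to such a copy of $p^{i+1}$. Moreover, $\omega\to\omega'+1$ whenever $M$ permits the transition from $\omega$ to $\omega'$ in every coordinate. Thus $f_y^{T,i}(\omega)f'(\omega')=0$ for all these pairs. By Lemma 5, $f_y^{T,i}$ has a coordinate of influence at least $\tau$.

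Suppose that $y$ is bad with probability greater than $\varepsilon$. Then a single pair $(T,i)$ yields such a coordinate for a set of vertices $y$ of probability greater than $\varepsilon/N_0$. Label each of these vertices with that coordinate. By convexity, at least a $\tau/2$ fraction of the edges $h=(u,y)$ at such a vertex satisfy
$$\operatorname{Inf}_{\sigma_h^{-1}(\ell(y))}\big(f_u^{T,i}\big)\ge\tau/2.$$
Each $f_u^{T,i}$ has at most $2D/\tau$ coordinates of influence at least $\tau/2$. Label $u$ with a uniformly random one, if any exists, and complete the labeling arbitrarily. The expected fraction of satisfied edges is at least $\varepsilon\tau^2/(4DN_0)$. By (11), this contradicts the No case. □

Lemmas 3, 6, and 7 prove our main hardness result.

**Theorem 5.** *Assume the UGC, and fix $\alpha\ge1$ and $1\le\beta<\psi(\alpha)$. It is NP-hard to distinguish directed networks with $v(W)\le1$ from those with $\bar v(\beta W)>\alpha$, even with polynomially bounded data. Consequently, neither $v$ nor $\bar v$ has a polynomial-time $(\alpha,\beta)$-approximation.*

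The consequence holds because $\bar v\le v$: an approximation of either value returns at most $1$ in the first case and more than $1$ in the second.

**Remark 2.** The same bound applies to finding attacks. Suppose that a polynomial-time algorithm explicitly lists a mixed attack of expected cost at most $\beta W$ that holds every path to $\alpha v(W)$. We can evaluate this attack on the polynomially many lifts of base paths. In the Yes case, all of them have expected payoff at most $\alpha$. In the No case, Lemmas 3 and 7 show that one of them does not.

**Corollary 1.** *Assume the UGC.*

1. *For $\alpha\ge e/(e-1)$, a polynomial-time $(\alpha,\beta)$-approximation of $\bar v$ exists if and only if $\beta\ge\alpha\ln\frac\alpha{\alpha-1}$.*
2. *A polynomial-time $(1,\beta)$-approximation of $\bar v$ exists for $\beta\ge e$ and does not exist for $\beta<2$.*
3. *For $1<\beta\le e/(e-1)$, every polynomial-time $(\alpha,\beta)$-approximation of $v$ has $\alpha\ge\frac12\cdot\frac{\beta}{\beta-1}$.*
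4. *Neither $v(W)$ nor $\bar v(W)$ can be approximated within any constant factor in polynomial time, even with two distinct capacities.*

**Proof.** Parts 1 and 2 follow from Theorems 2, 3, and 5, since $\psi(1)=2$.

For Part 3, let $\alpha^*\ge e/(e-1)$ satisfy $\psi(\alpha^*)=\beta$. Theorem 5 gives $\alpha\ge\alpha^*$. With $\theta=1-1/\alpha^*$, the inequality between the logarithmic and arithmetic means gives
$$\frac1\beta=\frac{1-\theta}{\ln(1/\theta)}\le\frac{1+\theta}2=1-\frac1{2\alpha^*}.$$
This rearranges to the claim.

For Part 4, take an integer $\alpha\ge1$ and set $\beta=1$, $k=1$, and $\theta_1=1-1/(2\alpha)$. Then (3) holds for small $\varepsilon$, and the construction uses only the capacities $\gamma_0$ and $\gamma_1$. □

Table 1 compares the two guarantees of Section 5.

**Table 1.** Budget factor that yields approximation ratio $\alpha$.

| $\alpha$ | $e/(e-1)$ | 2 | 5 | 10 | 50 |
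|---|---|---|---|---|---|
| Hard budget, Theorem 1 | 2.718 | 2.000 | 1.250 | 1.111 | 1.020 |
| Average budget, Theorem 2 (optimal under the UGC) | 1.582 | 1.386 | 1.116 | 1.054 | 1.010 |

## 7. Final remarks

The tractability of maximum capacity path interdiction depends on the user seeing the attack. With a single capacity value, the sequential and simultaneous games have the same value. With two, the simultaneous game has no constant-factor approximation under the UGC. A larger budget restores approximability, and over the range in Corollary 1 an optimal guarantee for the average-budget game comes from the minimum cuts that already solve the sequential problem with fixed costs.

Three questions remain open. First, our bounds for the hard budget differ by up to a factor of two. Second, the average-budget threshold is not determined for $1\le\alpha<e/(e-1)$, and at $\alpha=1$ it lies between $2$ and $e$. Third, our hardness results use directed networks and the UGC. It would be useful to know whether they hold for undirected networks, or under $\mathrm P\ne\mathrm{NP}$ alone.
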